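\documentclass[abstract=true,10pt]{scrartcl}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[left=2cm,right=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Ex}[theorem]{Example}

\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\eps}{\varepsilon}

\title{On symmetric derivatives and mass distributions of multivariate copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional distributions of a $d$-dimensional copula are obtained by differentiating in the first $d-1$ variables. The classical differentiation theorems give no information at the atoms of these distributions, although the atoms may carry all the mass. We study conditioning on shrinking centred cubes, or balls of any norm, at such points. For every copula and almost every value of the covariates, the only possible limit is the midpoint of the jump. Our main result is a rigidity theorem, valid almost everywhere with respect to the absolutely continuous part of the law of the covariates: the oscillation of the local conditional distribution functions is comparable to the asymptotic $L^1$-distance of the Markov kernel from a step across a hyperplane. The constants depend only on the dimension and the norm. If the covariates have a density, the limit therefore exists for almost every $x$ and all $y$ exactly when the discrete component lives on countably many asymptotically monotone sets. Such sets have dimension at most $d-1$. For $d=2$ they can be replaced by monotone graphs, whereas for $d\ge3$ the discrete component can be purely unrectifiable. As by-products we confirm a conjecture of Dietrich and Trutschnig and show that a topologically typical bivariate copula has no symmetric partial derivative at almost every point of its own mass distribution.
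\end{abstract}

\section{Introduction}
Differentiation is the standard way of passing from a copula to its conditional distributions (see \cite{DS}). Suppose that $(X,Y)$ has the $d$-dimensional copula $C$ as distribution function, where $X$ collects the first $k=d-1$ coordinates, and let $F_x$ be the conditional distribution function of $Y$ given $X=x$. For fixed $y$ and almost every $x$, the value $F_x(y)$ is the limit, as $r\downarrow0$, of
\begin{equation}\label{eq:Q}
Q_r(x,y):=\mathbb{P}\big(Y\le y\mid N(X-x)\le r\big),
\end{equation}
where $N$ is any norm on $\R^k$. For the maximum norm, $Q_r$ is a ratio of symmetric mixed differences of $C$, and for $d=2$ it is simply $(C(x+r,y)-C(x-r,y))/(2r)$. One null set of points $x$ serves all continuity points $y$ of $F_x$ (see \cite{Pfanzagl}). The jumps are out of reach of this theory, because for each $y$ the points $x$ for which $F_x$ jumps at $y$ form a null set. They are far from negligible, however: by a theorem of Kim (see \cite[Theorem 3.8]{DT1}) they carry the whole mass of a topologically typical bivariate copula.

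Dietrich and Trutschnig \cite{DT1} drew attention to this gap. They proved that continuous conditional distributions make $\partial_1C(x,y)$ exist for almost every $x$ and all $y$, and gave examples in which the derivative fails at a dense set of jumps. They obtained converses for bivariate Extreme Value copulas \cite[Section 4.3]{DT1} and, for the iterated derivative of order $d-1$, for Archimedean copulas \cite[Theorem 5.4]{DT2}. In both families the jumps lie on explicit curves or surfaces. Without such information even the bivariate case was left open, with the conjecture that every mutually completely dependent copula has a point of non-differentiability on almost every vertical line.

We treat arbitrary copulas in every dimension. The ordinary derivative turns out to fail at the atoms, as conjectured. The symmetric quotients \eqref{eq:Q} are more delicate, since they converge at some atoms and oscillate at others. We first show that, for almost every $x$ and all $y$, their only possible limit is $\frac12(F_x(y-)+F_x(y))$. The main result, Theorem \ref{thm:main}, then determines the size of the oscillation. For almost every $x$ with respect to the absolutely continuous part of the law of $X$, and for all $y$,
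$$
c^{-1}\beta_C(x,y)\le\limsup_{r\downarrow0}Q_r(x,y)-\liminf_{r\downarrow0}Q_r(x,y)\le c\,\beta_C(x,y).
$$
Here $c$ depends only on $k$ and $N$, and $\beta_C(x,y)$ measures how far $z\mapsto F_z(y)$ is, at small scales, from a step across a hyperplane through $x$. Convergence of a single scalar average thus forces the atom to depend on the covariates, locally and asymptotically, through one monotone linear index. When $X$ has a density this yields a geometric characterization of the copulas whose symmetric derivative exists for almost every $x$ and all $y$ (Theorem \ref{thm:mass}). An example shows that this characterization fails without the density.

Behind these results is a theorem on Borel functions $h\colon\R^k\to\R$ with null level sets. At almost every $x$ at which the set $\{h\le h(x)\}$ has a Lebesgue density, this density is $\frac12$ and every blow-up of the set is a half-space (Theorem \ref{thm:rigid}). We know of no earlier result of this kind. Khintchine's theorem \cite{Khintchine} that symmetric and ordinary differentiability agree almost everywhere applies to each section $C(\cdot,y)$, but the atoms lie in its exceptional sets. The closest analogue is Preiss's theorem \cite{Preiss} that measures with densities are rectifiable; in our setting flatness holds and rectifiability can fail. Rudd and Van Dyke \cite{RV} showed that continuous planar functions with an exact local median property have straight level sets. For a single set, even exact bisection of all balls centred on its boundary does not imply flatness, as the helicoid shows \cite{Nitsche}. The work on Carleson's $\eps^2$-conjecture \cite{JTV,FTV} obtains tangents from the square integrability of finer coefficients.

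Several ideas in the proofs have known sources. The plan of finding one flat scale and propagating it comes from \cite{Preiss}. Smoothed indicator functions are used in \cite{JTV,FTV}, and our iteration is an improvement of flatness as in the theory of nonlocal minimal surfaces \cite{CRS}. What takes the place of regularity assumptions here is that sublevel sets are nested and that ranks are uniformly distributed.

Section 2 fixes the notation. Section 3 reduces the problem to local ranks and proves the main theorem. Section 4 derives the consequences for mass distributions, gives two limiting examples and closes with the bivariate and Baire category results. Two technical lemmas are proved in the Appendix.

\section{Notation and Preliminaries}
We write $\I=[0,1]$, fix $d\ge2$ and put $k=d-1$. The family of $d$-dimensional copulas is $\mathcal{C}^d$, the uniform metric on it is $d_\infty$, and $\mu_C$ is the measure induced by $C$. A property is \emph{typical} if it holds on a co-meager set. Lebesgue measure on $\R^k$ is $\lambda_k$. Given $C$, we let $\nu$ be the marginal of $\mu_C$ on the first $k$ coordinates, regarded as a measure on $\R^k$, and $\nu^{ac}=f\lambda_k$ its absolutely continuous part.

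Let $K_C$ be a Markov kernel from $\R^k$ to $\I$ such that $\mu_C(G)=\int K_C(x,G_x)\dd\nu(x)$ for Borel sets $G$, where $G_x$ is the $x$-section. The functions
$$
F_x(y):=K_C(x,[0,y]),\qquad F_x(y-):=K_C(x,[0,y)),\qquad p(x,y):=K_C(x,\{y\})
$$
are jointly Borel, and $F_x^{mid}(y):=F_x(y-)+\frac12p(x,y)$ is the conditional mid-distribution function. The points of $A:=\{p>0\}$ are called \emph{atoms}. The discrete component $\mu_C^{dis}$, in the sense of \cite{DT1,DT2}, is the restriction of $\mu_C$ to $A$. A Borel set $G\subseteq A$ is $\mu_C$-null exactly when $G_x=\emptyset$ for $\nu$-almost every $x$. A bivariate copula is \emph{completely dependent} if $K_C(x,\cdot)=\delta_{h(x)}$ almost everywhere for some $\lambda_1$-preserving $h$, and \emph{mutually} so if $h$ is bijective.

A norm $N$ on $\R^k$ is fixed throughout. Its closed balls are $B_N(x,r)$, while $|\cdot|$ and $B(x,r)$ refer to the Euclidean norm. For a unit vector $n$ we put $H_n:=\{u\colon n\cdot u\le0\}$. If $\sigma$ is a Radon measure and $x\in\operatorname{supp}\sigma$, then $\av^\sigma_{x,r}\varphi$ is the $\sigma$-average of $\varphi(z)$ over $z\in B_N(x,r)$. In particular $Q_r(x,y)=\av^\nu_{x,r}F_z(y)$. We use the following classical facts, which hold for every norm \cite[Sections 2.8 and 2.9]{Federer}. All limits in $r$ are taken as $r\downarrow0$.
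\begin{itemize}
\item[(D1)] If $\varphi$ is bounded and Borel, then $\av^\sigma_{x,r}|\varphi-\varphi(x)|\to0$ for $\sigma$-almost every $x$.
\item[(D2)] The ratio $r^k/\sigma(B_N(x,r))$ has a finite limit for $\sigma$-almost every $x$.
\item[(D3)] The total variation of $\nu-f(x)\lambda_k$ on $B_N(x,r)$ is $o(r^k)$ for $\lambda_k$-almost every $x$.
\end{itemize}

For $x\in(0,1)^k$ the \emph{symmetric} and the \emph{ordinary mixed derivative} of $C$ are
$$
D^{sym}C(x,y):=\lim_{r\downarrow0}\frac1{(2r)^k}\sum_{e\in\{-1,1\}^k}e_1\cdots e_k\,C(x+re,y),\qquad
D^{ord}C(x,y):=\lim_{J}\frac{\mu_C(J\times[0,y])}{\lambda_k(J)}.
$$
The second limit runs over all closed axis-parallel cubes $J$ that contain $x$ and shrink to it, and the first is its restriction to cubes centred at $x$. For $d=2$ we have $D^{ord}C=\partial_1C$.

Finally, the distance of the kernel from a step across a hyperplane is measured by
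\begin{equation}\label{eq:betaC}
\beta_C(x,y):=\limsup_{r\downarrow0}\ \min_{|n|=1}\int_{B(0,1)}\big|F_{x+ru}(y)-F_x(y-)-p(x,y)\one_{H_n}(u)\big|\dd u .
\end{equation}
The minimizing direction may depend on $r$. Two versions of $K_C$ agree $\lambda_k$-almost everywhere on $\{f>0\}$, so they give the same function $\beta_C(x,\cdot)$ for $\nu^{ac}$-almost every $x$.

\section{Symmetric differentiability of copulas}
We begin with two simple situations.

\begin{Ex}
For $M(x,y)=\min\{x,y\}$ the one-sided derivatives in $x$ on the diagonal are $1$ and $0$, whereas $Q_r(x,x)=\frac12$ for small $r$, and $\beta_M(x,x)=0$. Convergence alone does not force a hyperplane at an individual point. Indeed, the set $\{z\in\R^2\colon z_1z_2\le0\}$ fills exactly half of every disc and of every axis-parallel square centred on its boundary, but it is not flat at the origin. Any proof of flatness must therefore use many level sets at once.
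\end{Ex}

\begin{theorem}\label{thm:main}
There is a constant $c\ge1$, depending only on $k$ and $N$, such that the following holds for every $C\in\mathcal{C}^d$.
\begin{itemize}
\item[(i)] For $\nu$-almost every $x$ and every $y\in\I$,
$$
F_x(y-)\le\liminf_{r\downarrow0}Q_r(x,y)\le F_x^{mid}(y)\le\limsup_{r\downarrow0}Q_r(x,y)\le F_x(y).
$$
\item[(ii)] For $\nu^{ac}$-almost every $x$ and every $y\in\I$,
$$
c^{-1}\beta_C(x,y)\le\limsup_{r\downarrow0}Q_r(x,y)-\liminf_{r\downarrow0}Q_r(x,y)\le c\,\beta_C(x,y).
$$
In particular, at these points $Q_r(x,y)$ converges if and only if $\beta_C(x,y)=0$.
\end{itemize}
\end{theorem}

The proof is completed in Section \ref{sec:diff}.

\subsection{Reduction to local ranks}
For a Borel function $h\colon\R^k\to\R$ and a Radon measure $\sigma$ put
$$
S_x:=\{z\colon h(z)\le h(x)\},\qquad \theta^\sigma_r(x):=\av^\sigma_{x,r}\one_{S_x}.
$$
We call $\theta^\sigma_r(x)$ the \emph{local rank} of $x$. It is Borel in $x$ and right-continuous in $r$. Any two of the sets $S_x$ are nested.

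A \emph{branch} of $C$ is a pair $(\Lambda,h)$ of a Borel set $\Lambda\subseteq\I^k$ and a Borel function $h\colon\R^k\to\R$ such that $(x,h(x))\in A$ for all $x\in\Lambda$ and every level set of $h$ is null for both $\nu$ and $\lambda_k$.

\begin{Lemma}\label{lem:reduction}
Let $C\in\mathcal{C}^d$ and let $\sigma$ be a Radon measure on $\R^k$.
\begin{itemize}
\item[(i)] There are countably many branches such that, for $\nu$-almost every $x$, each atom $(x,y)$ satisfies $x\in\Lambda$ and $y=h(x)$ for one of them.
\item[(ii)] For $\sigma$-almost every $x$ and every $y$ with $p(x,y)=0$ we have $\av^\sigma_{x,r}|F_z(y)-F_x(y)|\to0$.
\item[(iii)] If $(\Lambda,h)$ is a branch, then for $\sigma$-almost every $x\in\Lambda$ and $y=h(x)$,
$$
\av^\sigma_{x,r}\big|F_z(y)-F_x(y-)-p(x,y)\one_{S_x}(z)\big|\to0 .
$$
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Let $\Omega\subseteq\I^k$ be the union of $\{f>0\}\cap\I^k$ and a $\lambda_k$-null Borel set carrying $\nu-\nu^{ac}$. Then $\nu(\Omega)=1$, and $\nu$-null subsets of $\Omega$ are $\lambda_k$-null. For rational $q\in(0,1)$ consider the Borel function $h_q(x):=\min\{y\colon F_x(y)\ge q\}$ and the set $\Lambda_q:=\{x\in\Omega\colon p(x,h_q(x))>0\}$. Every atom above $\Omega$ has the form $(x,h_q(x))$ with $x\in\Lambda_q$. Since $\mu_C(\I^k\times\{y\})=0$, each set $\Lambda_q\cap\{h_q=y\}$ is $\nu$-null. Redefining $h_q(x):=x_1$ outside $\Lambda_q$ therefore produces a branch.

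(ii) We use the monotonicity argument of \cite[Theorem 3.5]{DT1}. Let $L$ be any sub-Markov kernel and $L_z(y):=L(z,(-\infty,y])$. For $\sigma$-almost every $x$, (D1) holds for all functions $z\mapsto L_z(q)$ with $q$ rational. For rationals $q<y<q'$,
$$
|L_z(y)-L_x(y)|\le L_x(q')-L_x(q)+|L_z(q)-L_x(q)|+|L_z(q')-L_x(q')| .
$$
Hence $\av^\sigma_{x,r}|L_z(y)-L_x(y)|\to0$ whenever $L(x,\{y\})=0$. Now take $L=K_C$.

(iii) Put $a(z):=p(z,h(z))$ on $\Lambda$ and $a:=0$ elsewhere, and apply the preceding argument to $L(z,\cdot):=K_C(z,\cdot)-a(z)\delta_{h(z)}$. For $x\in\Lambda$ and $y=h(x)$ we have $L(x,\{y\})=0$, $L_x(y)=F_x(y-)$ and $F_z(y)=L_z(y)+a(z)\one_{S_x}(z)$. It remains to apply (D1) to $a$.
\end{proof}

The next lemma identifies the value $\frac12$. Its proof is a mass transport argument: among close pairs of points, each of the two is equally often the larger one.

\begin{Lemma}\label{lem:half}
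Let $\sigma$ be a Radon measure on $\R^k$ and $h$ a Borel function with $\sigma$-null level sets. Then $\liminf\theta_r^\sigma(x)\le\frac12\le\limsup\theta_r^\sigma(x)$ for $\sigma$-almost every $x$.
\end{Lemma}

\begin{proof}
Passing to $-h$ replaces $\theta_r^\sigma$ by $1-\theta_r^\sigma$, so it suffices to prove the second inequality. If it fails, there are $\eps,r_0>0$ and a Borel set $E$ with $\sigma(E)>0$ such that $\theta^\sigma_r\le\frac12-\eps$ on $E$ for all $r<r_0$. For such $r$ and $x\in E$,
\begin{equation}\label{eq:sign}
\int_{B_N(x,r)}\operatorname{sign}(h(z)-h(x))\dd\sigma(z)\ge2\eps\,\sigma(B_N(x,r)).
\end{equation}
Choose an integer $m$ with $(1+\eps)^{m-1}>2T^2$, where $T:=(2m+1)^{k+1}$. Let $x_0$ be a $\sigma$-density point of $E$ at which (D2) holds, and put
$$
B_j:=B_N\big(x_0,(j+\tfrac12)r\big),\qquad E_j:=E\cap B_j,\qquad W_j:=\int_{E_j}\sigma(B_N(x,r))\dd\sigma(x).
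$$
There are arbitrarily small $r$ with $\sigma(B_m)\le T\sigma(B_0)$, since otherwise iteration would give $\sigma(B_N(x_0,r))=O(r^{k+1})$, contrary to (D2). As $B_0\subseteq B_N(x,r)$ for $x\in B_0$, we can choose such an $r<r_0$ so small that
$$
W_0\ge\tfrac12\sigma(B_0)^2\qquad\text{and}\qquad\sigma(B_m\setminus E)\,\sigma(B_m)\le\eps W_0 .
$$
Integrate \eqref{eq:sign} over $x\in E_j$, where $j<m$. By antisymmetry the pairs with $z\in E_j$ contribute zero. All other relevant $z$ lie in $E_{j+1}\setminus E_j$ or in $B_m\setminus E$, whence
$$
2\eps W_j\le(W_{j+1}-W_j)+\eps W_0 .
$$
Thus $W_{j+1}\ge(1+\eps)W_j$. It follows that $(1+\eps)^{m-1}W_0\le W_{m-1}\le\sigma(B_m)^2\le2T^2W_0$, which contradicts the choice of $m$.
\end{proof}

\subsection{Rigidity of local ranks}
In this subsection $\sigma=\lambda_k$, and we drop the superscript. Put $s_{x,r}(u):=\one_{S_x}(x+ru)$ and
$$
\beta(x,r):=\min_{|n|=1}\int_{B(0,1)}|s_{x,r}-\one_{H_n}|\dd u,\qquad
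\beta(x):=\limsup_{r\downarrow0}\beta(x,r),\qquad
\Delta(x):=\limsup_{r\downarrow0}\big|\theta_r(x)-\tfrac12\big| .
$$

\begin{theorem}\label{thm:rigid}
There is a constant $c$, depending only on $k$ and $N$, such that every Borel function $h\colon\R^k\to\R$ with $\lambda_k$-null level sets satisfies
$$
c^{-1}\Delta(x)\le\beta(x)\le c\,\Delta(x)\qquad\text{for $\lambda_k$-almost every }x .
$$
\end{theorem}

\begin{proof}
All constants, including those implicit in $O(\cdot)$, depend only on $k$ and $N$. Fix $t_0>0$ with $B_N(0,t_0)\subseteq B(0,\frac12)$. Every $H_n$ bisects $B_N(0,t_0)$, so $|\theta_{t_0r}(x)-\frac12|\le\beta(x,r)/\lambda_k(B_N(0,t_0))$. This gives the first inequality.

For the second, choose a non-increasing $C^2$ function $\chi$ on $[0,\infty)$, constant near $0$ and zero on $[t_0,\infty)$, such that $\psi:=\chi\circ N$ has integral $1$. Then $\psi$ is even, Lipschitz and supported in $B(0,\frac12)$, and it equals $\psi(0)>0$ on some ball $B(0,\rho)$ with $0<\rho<\frac12$. Define
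$$
v_{x,r}(w):=\int\psi(u-w)s_{x,r}(u)\dd u-\tfrac12,\qquad g_{x,r}:=-\int\nabla\psi(u)\,s_{x,r}(u)\dd u .
$$
Both are Borel in $x$ and continuous in $r$. With the constant $L$ of Lemma \ref{lem:smooth},
\begin{equation}\label{eq:taylor}
|v_{x,r}(w)-v_{x,r}(0)-g_{x,r}\cdot w|\le L|w|^2\qquad(|w|\le1).
\end{equation}
For $z=x+rw$ a change of variables gives
\begin{equation}\label{eq:compare}
v_{x,r}(w)-v_{z,r}(0)=\int\psi(u)\,(\one_{S_x}-\one_{S_z})(z+ru)\dd u ,
\end{equation}
and the integrand has constant sign because $S_x$ and $S_z$ are nested.

For $\eps,r_0>0$ consider the Borel set
$$
E:=\{x\colon|v_{x,r}(0)|\le\eps\text{ for all }0<r\le r_0\}.
$$
The kernel $\psi$ is a mixture of normalized indicators of the balls $B_N(0,t)$, $t\le t_0$. So every $x$ with $\Delta(x)<\eps$ belongs to $E$ once $r_0$ is small. Since $\beta$ is bounded, it suffices to find constants $\eps_0,c$ such that
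\begin{equation}\label{eq:goal}
\beta\le c\,\eps\quad\text{almost everywhere on $E$, whenever }\eps\le\eps_0 ,
\end{equation}
and to apply this to all rational $\eps$ and $r_0$.

By \eqref{eq:compare}, if $r\le r_0$ and $z=x+rw\in E$, then
\begin{equation}\label{eq:order}
h(z)\le h(x)\ \Longrightarrow\ v_{x,r}(w)\ge-\eps,\qquad\quad h(z)>h(x)\ \Longrightarrow\ v_{x,r}(w)\le\eps .
\end{equation}
For $x\in E$ let $b(x,r)$ be the least $b\ge0$ for which there is a unit vector $n$ such that all $z=x+rw\in E$ with $|w|\le1$ satisfy
\begin{equation}\label{eq:b}
h(z)\le h(x)\ \Longrightarrow\ n\cdot w\le b,\qquad\quad h(z)>h(x)\ \Longrightarrow\ n\cdot w\ge-b .
\end{equation}
The minimum exists by compactness. Condition \eqref{eq:b} says that $s_{x,r}(w)=\one_{H_n}(w)$ whenever $|w|\le1$, $x+rw\in E$ and $|n\cdot w|>b$. In particular
\begin{equation}\label{eq:betab}
\beta(x,r)\le2^k\,b(x,r)+r^{-k}\lambda_k(B(x,r)\setminus E).
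\end{equation}

\emph{Step 1: the gradient does not degenerate.} Put $a:=\psi(0)\lambda_k(B(0,\rho/2))$ and $\gamma:=a/18$, fix an integer $m\ge3$ with $9L/m\le a/6$, and require $\eps_0\le a/(12m)$. We claim that for almost every $x\in E$ there are arbitrarily small $r$ with $|g_{x,r}|>\gamma$.

Otherwise there are a Borel set $E'\subseteq E$ of positive measure and $r'\in(0,r_0]$ such that $|g_{x,r}|\le\gamma$ for $x\in E'$ and $r\le r'$. Let $x_0$ be a density point of $E'$ and $U:=B(x_0,\rho r/2)$. Take $r\le r'$ so small that $\lambda_k(E'\cap U)>\frac12\lambda_k(U)$ and every point of $U$ is within distance $r/m$ of $E'\cap U$. Consider the rank within $U$,
$$
R(x):=\lambda_k(S_x\cap U)/\lambda_k(U).
$$
Let $x,z\in E'\cap U$ with $|x-z|\le3r/m$. Since $U\subseteq B(z,\rho r)$, the modulus of the right-hand side of \eqref{eq:compare} is at least $a|R(x)-R(z)|$. Together with \eqref{eq:taylor} this gives
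$$
a|R(x)-R(z)|\le2\eps+3\gamma/m+9L/m^2 .
$$
Any two points of $E'\cap U$ are joined by $m$ such steps: divide the segment between them into $m$ equal parts and move each inner division point by at most $r/m$ into $E'\cap U$. So the oscillation of $R$ on $E'\cap U$ is at most $(2m\eps+3\gamma+9L/m)/a\le\frac12$. But the level sets of $h$ are null, so $R$ is uniformly distributed on $\I$ under normalized Lebesgue measure on $U$. Hence $\lambda_k(E'\cap U)\le\frac12\lambda_k(U)$, a contradiction.

\emph{Step 2: a first flat scale.} Let $x\in E$, $r\le r_0$ and $|g_{x,r}|>\gamma$. Put $n:=-g_{x,r}/|g_{x,r}|$ and $\tau:=\sqrt\eps$, and require $\eps_0\le1$. If $z=x+\tau rw\in E$ with $|w|\le1$ and $h(z)\le h(x)$, then \eqref{eq:order} and \eqref{eq:taylor} give
$$
-\eps\le v_{x,r}(\tau w)\le\eps-|g_{x,r}|\,\tau\,n\cdot w+L\tau^2 .
$$
The case $h(z)>h(x)$ is symmetric. Consequently
\begin{equation}\label{eq:start}
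b(x,\sqrt\eps\,r)\le(2+L)\sqrt\eps/\gamma .
\end{equation}

\emph{Step 3: improvement of flatness.} We claim that there are constants $\delta\in(0,\frac12]$ and $b_0,c_2>0$ with the following property. If $x\in E$, $r\le r_0$, $\lambda_k(B(x,r)\setminus E)\le\eps r^k$ and $b(x,r)\le b_0$, then
\begin{equation}\label{eq:improve}
b(x,\delta r)\le\tfrac12b(x,r)+c_2\eps .
\end{equation}

Write $b=b(x,r)$, $s=s_{x,r}$ and $v=v_{x,r}$, and let $n$ be as in \eqref{eq:b}. Let $\pi$ be the orthogonal projection onto $V:=n^\perp$ and put $\Sigma:=\{u\colon|n\cdot u|\le b\}$. For $k=1$, integration over $V=\{0\}$ means evaluation at $0$. Take $\delta\le\frac12$ and $w$ with $|w|\le\delta$ and $|n\cdot w|\le b$. The function $\psi(\cdot-w)$ is supported in $B(0,1)$, and $s=\one_{H_n}$ on $B(0,1)\setminus\Sigma$ outside a set of measure at most $\eps$. Hence
$$
v(w)=\Big(\int_{H_n}\psi(u-w)\dd u-\tfrac12\Big)+\int_\Sigma\psi(u-w)(s-\one_{H_n})(u)\dd u+O(\eps).
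$$
As $\psi$ is even and Lipschitz, the bracket equals $-\kappa\,n\cdot w+O(b^2)$, where $\kappa:=\int_V\psi$ is bounded below by a constant $\kappa_0>0$. In the second integral we replace $\psi(u-w)$ by $\psi(\pi u-\pi w)$. This costs $O(b^2)$, because $|n\cdot(u-w)|\le2b$ on $\Sigma$ and both functions vanish for $|\pi u|>1$. The integral becomes
$$
\int_V\psi(u'-\pi w)G(u')\dd u',\qquad G(u'):=\int_{-b}^b(s-\one_{H_n})(u'+tn)\dd t\in[-b,b].
$$
Lemma \ref{lem:smooth}, now applied on $V$, yields a vector $\xi\in V$ with $|\xi|\le Lb$ such that
\begin{equation}\label{eq:expand}
v(w)-v(0)=-(\kappa n-\xi)\cdot w+O(\eps+b^2+b\delta^2)\qquad(|w|\le\delta,\ |n\cdot w|\le b).
\end{equation}

Let $n'$ be the unit vector in the direction of $\kappa n-\xi$, and note that $|\kappa n-\xi|\ge\kappa_0$. Assume $\delta\le\kappa_0/L$, and let $z=x+rw\in E$ satisfy $|w|\le\delta$ and $h(z)\le h(x)$. Then $n\cdot w\le b$. If $n\cdot w<-b$, we have $(\kappa n-\xi)\cdot w\le-\kappa_0b+Lb\delta\le0$. Otherwise \eqref{eq:expand} applies, and $v(w)-v(0)\ge-2\eps$ by \eqref{eq:order}. In both cases $n'\cdot w\le c_1(\eps+b^2+b\delta^2)$, with $c_1$ independent of $\delta$. The case $h(z)>h(x)$ is again symmetric, so
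$$
b(x,\delta r)\le c_1(\eps+b^2+b\delta^2)/\delta .
$$
Choosing $\delta:=\min\{\frac12,\kappa_0/L,1/(4c_1)\}$, $b_0:=\delta/(4c_1)$ and $c_2:=c_1/\delta$ proves \eqref{eq:improve}.

\emph{Step 4: iteration.} Decrease $\eps_0$ so that $(2+L)\sqrt{\eps_0}/\gamma\le b_0$ and $c_2\eps_0\le b_0/2$. Almost every $x\in E$ is a density point of $E$ and satisfies the conclusion of Step 1. For such $x$, \eqref{eq:start} provides $r_1\le r_0$ with $b(x,r_1)\le b_0$ and $\lambda_k(B(x,r)\setminus E)\le\eps r^k$ for all $r\le r_1$. By \eqref{eq:improve} and induction,
$$
b(x,\delta^jr_1)\le\min\{b_0,\ 2^{-j}b_0+2c_2\eps\}\qquad(j\ge0).
$$
For $\delta^{j+1}r_1\le r\le\delta^jr_1$ we have $b(x,r)\le b(x,\delta^jr_1)/\delta$. So \eqref{eq:betab} gives $\beta(x)\le2^{k+1}c_2\eps/\delta$, which is \eqref{eq:goal}.
\end{proof}

\subsection{Differentiability results}\label{sec:diff}
\begin{proof}[Proof of Theorem \ref{thm:main}]
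Where $p(x,y)=0$, Lemma \ref{lem:reduction}(ii) gives $Q_r(x,y)\to F_x(y)$ when applied with $\sigma=\nu$, and $\beta_C(x,y)=0$ when applied with $\sigma=\lambda_k$. By Lemma \ref{lem:reduction}(i) it remains to consider $x\in\Lambda$ and $y=h(x)$ for a single branch $(\Lambda,h)$.

Lemma \ref{lem:reduction}(iii) with $\sigma=\nu$ shows that
$$
Q_r(x,y)=F_x(y-)+p(x,y)\,\theta^\nu_r(x)+o(1)
$$
for $\nu$-almost every $x\in\Lambda$, so (i) follows from Lemma \ref{lem:half}. For $\nu^{ac}$-almost every $x\in\Lambda$ we also have $\theta^\nu_r(x)=\theta_r(x)+o(1)$ by (D3), and $\beta_C(x,y)=p(x,y)\beta(x)$ by Lemma \ref{lem:reduction}(iii) with $\sigma=\lambda_k$. By Lemma \ref{lem:half}, the number $\limsup\theta_r(x)-\liminf\theta_r(x)$ lies between $\Delta(x)$ and $2\Delta(x)$ almost everywhere. Theorem \ref{thm:rigid} now gives (ii).
\end{proof}

Since $\beta_C$ does not involve $N$, the shape of the conditioning sets is immaterial.

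\begin{Cor}
Let $C\in\mathcal{C}^d$ and fix two norms on $\R^k$. For $\nu^{ac}$-almost every $x$ and every $y$, the quotients $Q_r(x,y)$ converge for one of the norms if and only if they converge for the other.
\end{Cor}

For the mixed derivatives themselves the natural exceptional sets are Lebesgue null sets, and we obtain a criterion for every copula.

\begin{Cor}\label{cor:derivatives}
Let $C\in\mathcal{C}^d$. For $\lambda_k$-almost every $x\in(0,1)^k$ and every $y\in\I$:
\begin{itemize}
\item[(i)] $D^{sym}C(x,y)$ exists if and only if $f(x)\beta_C(x,y)=0$, and it then equals $f(x)F^{mid}_x(y)$.
\item[(ii)] $D^{ord}C(x,y)$ exists if and only if $f(x)p(x,y)=0$, and it then equals $f(x)F_x(y)$.
\end{itemize}
\end{Cor}

\begin{proof}
By (D3), for almost every $x$ and cubes $J\ni x$ shrinking to $x$,
\begin{equation}\label{eq:cubes}
\frac{\mu_C(J\times[0,y])}{\lambda_k(J)}=\frac{f(x)}{\lambda_k(J)}\int_JF_z(y)\dd z+o(1)
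\end{equation}
uniformly in $y$. This settles the case $f(x)=0$, so let $f(x)>0$. Assertion (i) is Theorem \ref{thm:main} for the maximum norm, and sufficiency in (ii) is Lemma \ref{lem:reduction}(ii).

If $D^{ord}C(x,y)$ exists, then $\beta_C(x,y)=0$ by (i). Let $n_r$ be a minimizer in \eqref{eq:betaC} at scale $r$. One of the cubes with vertex $x$ and side $r/\sqrt k$ lies in $x+H_{n_r}$, and the opposite one lies in $x-H_{n_r}$. Along these two families \eqref{eq:cubes} tends to $f(x)F_x(y)$ and to $f(x)F_x(y-)$, respectively. Hence $p(x,y)=0$.
\end{proof}

\section{Mass distributions}
\subsection{Asymptotically monotone sets}
We call a Borel set $\Gamma\subseteq\I^k\times\I$ \emph{asymptotically monotone} if for every $\eta>0$ there is $r_0>0$ such that each Euclidean ball $B\subseteq\R^k$ of radius $r\le r_0$ admits a unit vector $n$ with
\begin{equation}\label{eq:am}
(x,y),(x',y')\in\Gamma,\quad x,x'\in B,\quad y\le y'\qquad\Longrightarrow\qquad n\cdot x\le n\cdot x'+\eta r .
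\end{equation}
Thus, on small balls, the last coordinate increases with a linear index of the others, up to an error that is small compared with the radius. An example is the graph, over a compact set, of a strictly increasing function of a $C^1$ function without critical points.

\begin{theorem}\label{thm:mass}
Suppose that $C\in\mathcal{C}^d$ and that $\nu$ is absolutely continuous. Let $A_0\subseteq A$ be the set of atoms at which $Q_r$ converges.
\begin{itemize}
\item[(i)] Up to a $\mu_C$-null set, $A_0$ is covered by countably many asymptotically monotone sets.
\item[(ii)] The set $A\setminus A_0$ meets every asymptotically monotone set in a $\mu_C$-null set.
\end{itemize}
Consequently, $Q_r(x,y)\to F^{mid}_x(y)$ for $\nu$-almost every $x$ and all $y$ if and only if $\mu_C^{dis}$ is concentrated on countably many asymptotically monotone sets.
\end{theorem}

\begin{proof}
It suffices to consider one branch $(\Lambda,h)$. By the proof of Theorem \ref{thm:main}, for $\nu$-almost every $x\in\Lambda$ we have $(x,h(x))\in A_0$ exactly when $\beta(x)=0$.

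Apply Egorov's theorem to the Borel functions $\sup_{r\le1/j}\beta(\cdot,r)$. Up to a null set, $\{x\in\Lambda\colon\beta(x)=0\}$ is then a countable union of Borel sets on which $\beta(\cdot,r)\to0$ uniformly. By Lemma \ref{lem:uniform} the graph of $h$ over each of them is asymptotically monotone. This proves (i).

Let $\Gamma$ be asymptotically monotone, put $E:=\{x\in\Lambda\colon(x,h(x))\in\Gamma\}$, and let $x\in E$ be a density point of $E$. For small $r$, condition \eqref{eq:am} on $B(x,r)$ implies \eqref{eq:b} with $b=\eta$. As in \eqref{eq:betab} we get $\beta(x)\le2^k\eta$ for every $\eta>0$, which proves (ii). The last assertion follows from (i), (ii) and Theorem \ref{thm:main}(i).
\end{proof}

If $\nu$ is absolutely continuous, every set of positive $\mu_C$-measure has Hausdorff dimension at least $d-1$. Symmetric differentiability forces the discrete component to attain this minimum.

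\begin{theorem}
Every asymptotically monotone set has upper box dimension at most $d-1$. Hence, if $\nu$ is absolutely continuous, the restriction of $\mu_C$ to $A_0$ is concentrated on a set of Hausdorff dimension at most $d-1$.
\end{theorem}

\begin{proof}
Fix an integer $m\ge2$ and divide $\I^k$ into the $m$-adic cubes of generation $j$, which have side $\ell=m^{-j}$. For such a cube $J$ let $I_J$ be the closed convex hull of $\{y\colon(x,y)\in\Gamma\text{ for some }x\in J\}$. Say that $t$ \emph{crosses} $J$ if it is an interior point of $I_J$. If $t$ crosses a cube, it also crosses its parent.

For $j\ge j_0$, with $j_0$ large enough, \eqref{eq:am} holds with $\eta=1/m$ on a ball of radius $\sqrt k\,\ell$ containing $J$. If $t$ crosses two children $J',J''$ of $J$, there are points of $\Gamma$ above $J'$ and $J''$ with heights $y'<t<y''$, and also points with the reverse order. By \eqref{eq:am} the centres $z',z''$ of the children satisfy $|n\cdot(z'-z'')|\le2\sqrt k\,\ell/m$. Comparing volumes, $t$ crosses at most $\alpha m^{k-1}$ children of $J$, where $\alpha\ge1$ depends only on $k$.

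So each $t$ crosses at most $m^{kj_0}(\alpha m^{k-1})^j$ cubes of generation $j$. Integration over $t\in\I$ gives the same bound for $\sum_J\lambda_1(I_J)$. The number of $d$-dimensional cubes of side $m^{-j}$ needed to cover $\Gamma$ is therefore at most
$$
\sum_J\big(1+m^j\lambda_1(I_J)\big)\le(1+m^{kj_0})(\alpha m^k)^j .
$$
The upper box dimension is thus at most $k+\log\alpha/\log m$. Let $m\to\infty$ and apply Theorem \ref{thm:mass}(i).
\end{proof}

In contrast to Preiss's theorem, the conclusion cannot be improved to rectifiability when $d\ge3$.

\begin{Ex}[Symmetric differentiability without rectifiability]
Let $d\ge3$ and let $X$ be uniform on $\I^k$. We use a classical function that is smooth in the sense of Zygmund, together with the derivatives of its partial sums:
$$
W(t):=\sum_{j\ge1}j^{-1/2}2^{-j}\sin(2^jt),\qquad w_m(t):=\sum_{j=1}^mj^{-1/2}\cos(2^jt).
$$
The variable $Y:=X_2+W(X_1)\pmod 1$ is uniform, so the distribution function $C$ of $(X,Y)$ is a copula. Taylor's formula for the terms $j\le m$ and the trivial bound for the others give
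\begin{equation}\label{eq:W}
|W(t+s)-W(t)-s\,w_m(t)|=O(m^{-1/2}2^{-m})\qquad\text{uniformly in $t$ and }|s|\le2^{-m}.
\end{equation}
So $\beta_C$ vanishes at the atom above every $x\in(0,1)^k$ with $x_2+W(x_1)\notin\mathbb{Z}$, a suitable direction at scale $2^{-m}$ being that of $(w_m(x_1),1,0,\dots,0)$. Hence $D^{sym}C(x,y)$ exists for almost every $x$ and all $y$.

Nevertheless $\mu_C$ gives no mass to any $C^1$ hypersurface. If $W$ agreed with a $C^1$ function on a set of positive measure, \eqref{eq:W} would make $w_m$ converge at almost every point of that set. This is impossible, because a lacunary trigonometric series whose coefficients are not square summable diverges almost everywhere \cite[Chapter V, Section 6]{Zygmund}. By Fubini's theorem, graphs of $C^1$ functions of $x$ are therefore $\mu_C$-null. A $C^1$ hypersurface consists of countably many such graphs and of its points with vertical tangent plane, and by Sard's theorem the latter project onto a $\lambda_k$-null set.
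\end{Ex}

Absolute continuity of $\nu$ cannot be dropped from Theorem \ref{thm:mass}.

\begin{Ex}[Singular covariates]
Let $X_1$ be uniform on $\I$, obtain $X_2$ by replacing each hexadecimal digit $4i+j$ of $X_1$ (with $0\le i,j\le3$) by $4j+i$, and put $Y:=X_1$. The resulting copula is concentrated on the asymptotically monotone set $\{y=x_1\}$. For every $m$, the measure $\nu$ lives on $16^m$ squares of side $16^{-m}$ whose mutual distances in the maximum norm are at least $2\cdot16^{-m}$. For this norm and $r=16^{-m}$, the quotient $Q_r(x,x_1)$ is thus, for $\nu$-almost every $x$, the fractional part of $16^mx_1$. Almost surely these numbers are dense in $\I$.
\end{Ex}

\subsection{Bivariate copulas and Baire category results}
For $d=2$ there are only two directions, and the direction cannot change from scale to scale.

\begin{Cor}\label{cor:bivariate}
Let $C\in\mathcal{C}^2$.
\begin{itemize}
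\item[(i)] For almost every $x$ and every $y$, the derivative $\partial_1C(x,y)$ exists if and only if $K_C(x,\{y\})=0$.
\item[(ii)] The atoms at which $D^{sym}C$ exists are covered, up to a $\mu_C$-null set, by countably many graphs of strictly monotone functions defined on Borel subsets of $\I$. Moreover, $D^{sym}C(x,y)$ exists for almost every $x$ and all $y$ if and only if $\mu_C^{dis}$ is concentrated on countably many such graphs.
\end{itemize}
\end{Cor}

\begin{proof}
Assertion (i) is Corollary \ref{cor:derivatives}(ii) with $f=1$. For (ii), fix a branch $(\Lambda,h)$ and put $e(x,r):=\int_{-1}^1|s_{x,r}-\one_{(-\infty,0]}|\dd u$. Then $\beta(x,r)=\min\{e(x,r),2-e(x,r)\}$ and $e$ is continuous in $r$. So $\beta(x)=0$ implies $e(x,r)\to0$ or $e(x,r)\to2$.

Let $E_j$ be the set of $x\in\Lambda$ with $e(x,r)\le\frac13$ for all $r\le1/j$. If $x,z\in E_j$ and $0<z-x\le1/j$, then $S_x$ fills at most one third of $[x,z]$ and $S_z$ fills at least two thirds. Hence $h(x)<h(z)$, and $E_j$ splits into finitely many Borel sets on which $h$ is strictly increasing. The points with $e(x,r)\to2$ give strictly decreasing pieces in the same way. This proves the covering statement. The equivalence follows from it and Theorem \ref{thm:mass}, since strictly monotone graphs are asymptotically monotone.
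\end{proof}

Assertion (i) confirms the conjecture stated in \cite[Section 3.2]{DT1}, even for completely dependent copulas that are not mutually so. It also identifies the two families introduced there: $C\in\mathcal{C}_p$ exactly when almost every $K_C(x,\cdot)$ has an atom, and $C\in\mathcal{C}_{\mathcal{Q}}$ exactly when almost every $K_C(x,\cdot)$ has a dense set of atoms. Typically, even the symmetric derivative fails.

\begin{Cor}
A typical copula in $(\mathcal{C}^2,d_\infty)$ is mutually completely dependent with a transformation $h$ such that, for almost every $x$, the derivative $\partial_1C(x,y)$ exists for all $y\ne h(x)$ while $D^{sym}C(x,h(x))$ does not exist. In particular, $D^{sym}C$ fails to exist $\mu_C$-almost everywhere.
\end{Cor}

\begin{proof}
Let $\mathcal{G}$ be the family of non-empty compact sets $\Gamma\subseteq\I^2$ on which $(x-x')(y-y')$ is either non-negative for all pairs of points or non-positive for all pairs. This family is compact in the Hausdorff metric. Put $\zeta(C):=\sup_{\Gamma\in\mathcal{G}}\mu_C(\Gamma)$. If $C_j\to C$ and $\Gamma_j\to\Gamma$, the Portmanteau theorem applied to closed neighbourhoods of $\Gamma$ gives $\limsup\mu_{C_j}(\Gamma_j)\le\mu_C(\Gamma)$. So $\zeta$ is upper semicontinuous and $\{\zeta=0\}$ is a $G_\delta$ set. The members of $\mathcal{G}$ are $\lambda_2$-null, so this set contains the absolutely continuous copulas, which are dense \cite{DS}. Hence it is co-meager.

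By Kim's theorem \cite[Theorem 3.8]{DT1}, the mutually completely dependent copulas are co-meager as well. The closure of a monotone graph belongs to $\mathcal{G}$, so Corollary \ref{cor:bivariate} gives the assertion for every copula in the intersection of the two sets.
\end{proof}

\appendix
\section{Auxiliary results}
The kernel $\psi=\chi\circ N$ from the proof of Theorem \ref{thm:rigid} is not $C^1$ when $N$ is the maximum norm. Convexity of $N$ makes up for this, uniformly over subspaces.

\begin{Lemma}\label{lem:smooth}
There is a constant $L>0$, depending only on $\psi$, with the following property. Let $V\subseteq\R^k$ be a linear subspace and $G\colon V\to[-1,1]$ measurable. Put $\Phi(w):=\int_V\psi(u-w)G(u)\dd u$ and $g:=-\int_V\nabla\psi(u)G(u)\dd u$, the gradient being that of $\psi|_V$. Then $|g|\le L$ and
$$
|\Phi(w)-\Phi(0)-g\cdot w|\le L|w|^2\qquad(w\in V,\ |w|\le1).
$$
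\end{Lemma}

\begin{proof}
We may assume $V\ne\{0\}$. The bound on $g$ holds because $\psi$ is Lipschitz and supported in $B(0,\frac12)$. At almost every $u\in V$ the convex function $N|_V$ is differentiable, and there $N(u-w)-N(u)\ge-\nabla N(u)\cdot w$. Since $\chi'\le0$, Taylor's formula for $\chi$ gives
$$
P(u):=\psi(u-w)-\psi(u)+\nabla\psi(u)\cdot w\le\tfrac12\|\chi''\|_\infty N(w)^2 .
$$
The function $P$ vanishes outside $B(0,2)$ and has integral zero over $V$. Therefore $\int_V|P|=2\int_V\max\{P,0\}\le L|w|^2$, with $L$ independent of $V$. Finally, $\Phi(w)-\Phi(0)-g\cdot w=\int_VPG$.
\end{proof}

\begin{Lemma}\label{lem:uniform}
Let $(\Lambda,h)$ be a branch and $E\subseteq\Lambda$ a Borel set with $\sup_{x\in E}\beta(x,r)\to0$. Then the graph of $h$ over $E$ is asymptotically monotone.
\end{Lemma}

\begin{proof}
Let $n(x,r)$ be a minimizer in the definition of $\beta(x,r)$. Suppose that $x_j\in E$, $r_j\to0$ and $n(x_j,r_j)\to n$. For fixed $T\ge1$ and $n_j:=n(x_j,Tr_j)$,
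$$
\int_{B(0,T)}|s_{x_j,r_j}-\one_{H_{n_j}}|\dd u=T^k\beta(x_j,Tr_j)\to0 .
$$
Restricting the integral to $B(0,1)$ shows that $n_j\to n$. Hence $s_{x_j,r_j}\to\one_{H_n}$ in $L^1_{loc}(\R^k)$.

If the lemma fails, there are $\eta>0$, balls $B_j$ of radii $r_j\to0$ and points $a_j,x_j,x_j'\in E\cap B_j$ with
$$
h(x_j)\le h(x_j'),\qquad n(a_j,r_j)\cdot(x_j-x_j')>\eta r_j .
$$
Apply the maps $z\mapsto(z-a_j)/r_j$ and pass to a subsequence. We may assume that $n(a_j,r_j)\to n$ and that the images of $x_j,x_j'$ converge to points $u,u'$. By the first paragraph we may also assume that the images of $S_{a_j},S_{x_j},S_{x_j'}$ converge locally in measure to half-spaces $H_n$, $u+H_{n'}$ and $u'+H_{n''}$. Any two sublevel sets are nested, so any two of these half-spaces are nested, and $n=n'=n''$. The inclusion $S_{x_j}\subseteq S_{x_j'}$ now gives $n\cdot u\le n\cdot u'$. This contradicts $n\cdot(u-u')\ge\eta$.
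\end{proof}

\begin{thebibliography}{99}
\bibitem{CRS} L.~Caffarelli, J.-M.~Roquejoffre and O.~Savin, Nonlocal minimal surfaces, \emph{Comm. Pure Appl. Math.} 63 (2010), 1111--1144.
\bibitem{DT1} N.~Dietrich and W.~Trutschnig, On differentiability and mass distributions of typical bivariate copulas, arXiv:2408.06268.
\bibitem{DT2} N.~Dietrich and W.~Trutschnig, On differentiability and mass distributions of topologically typical multivariate Archimedean copulas, arXiv:2411.07113.
\bibitem{DS} F.~Durante and C.~Sempi, \emph{Principles of Copula Theory}, CRC Press, 2015.
\bibitem{Federer} H.~Federer, \emph{Geometric Measure Theory}, Springer, 1969.
\bibitem{FTV} I.~Fleschler, X.~Tolsa and M.~Villa, Carleson's $\eps^2$ conjecture in higher dimensions, arXiv:2310.12316.
\bibitem{JTV} B.~Jaye, X.~Tolsa and M.~Villa, A proof of Carleson's $\eps^2$-conjecture, \emph{Ann. of Math.} 194 (2021), 97--161.
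\bibitem{Khintchine} A.~Khintchine, Recherches sur la structure des fonctions mesurables, \emph{Fund. Math.} 9 (1927), 212--279.
\bibitem{Nitsche} J.~C.~C.~Nitsche, Characterizations of the mean curvature and a problem of G.~Cimmino, \emph{Analysis} 15 (1995), 233--245.
\bibitem{Pfanzagl} J.~Pfanzagl, Conditional distributions as derivatives, \emph{Ann. Probab.} 7 (1979), 1046--1050.
\bibitem{Preiss} D.~Preiss, Geometry of measures in $\R^n$: distribution, rectifiability, and densities, \emph{Ann. of Math.} 125 (1987), 537--643.
\bibitem{RV} M.~B.~Rudd and H.~A.~Van Dyke, Median values, 1-harmonic functions, and functions of least gradient, arXiv:1108.1370.
\bibitem{Zygmund} A.~Zygmund, \emph{Trigonometric Series}, Vol.~I, 2nd ed., Cambridge University Press, 1959.
\end{thebibliography}
\end{document}
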